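# Stochastic Bandit PCA with Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PCA with bandit feedback on i.i.d. data. In each of $T$ trials the learner picks a unit vector $w\in\mathbb R^d$ and sees only its gain $w^\top G_tw$ on a random symmetric matrix $G_t$. Up to logarithmic factors, the minimax regret was known to lie between $d\sqrt T$ and $d^{3/2}\sqrt T$, and the larger rate is correct against adaptive adversaries. We show that on i.i.d. data the rate is $d^{5/4}\sqrt T$ once $T\ge d^{7/2}$.

More generally, we determine the minimax regret, up to logarithmic factors, for every horizon and every bound $r\ge2$ on the rank of the mean matrix. For long horizons it is $(d+r^{1/2}d^{3/4})\sqrt T$, so the rank has no effect until it exceeds $\sqrt d$. Our algorithm runs in polynomial time and needs no eigenvalue gap.

## 1 Introduction

Principal Component Analysis (PCA) looks for a direction in which the data has the largest variance, that is, for a top eigenvector of the covariance matrix. In online PCA [21] the learner commits to a direction before each data point arrives. In *bandit PCA* [13] it never sees the data, and is told only how much variance its own direction captured.

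We consider the stochastic version of this problem. The instances $G_1,G_2,\dots$ are i.i.d. symmetric $d\times d$ matrices of spectral norm $\|G_t\|\le1$, where $d\geq 2$. Their mean $G$ is unknown and has rank at most $r$. The choice $r=d$ imposes no restriction. In trial $t$ the learner plays a unit vector $w_t$ and observes only $Y_t=w_t^\top G_tw_t$. Let $\lambda$ be the largest eigenvalue of $G$, and let $L=\lambda I-G\succeq0$. The *regret* is
$$
R_T=T\lambda-\mathbb E\sum_{t=1}^TY_t=\mathbb E\sum_{t=1}^Tw_t^\top Lw_t .
$$
Comparing with the best vector in hindsight adds only $O(\sqrt{T\log d})$, by the matrix Hoeffding inequality [19]. The learner knows $d$, $r$ and $T$.

Two kinds of algorithms have been used for this problem. The first estimates the whole matrix. It learns which directions are cheap to explore, but it pays for $d^2$ parameters and has regret about $d^{3/2}\sqrt T$. The second improves a single vector by noisy power iterations. It needs fewer samples, but it keeps exploring expensive directions, and its $\sqrt T$ bounds depend on an eigenvalue gap.

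The optimal rate comes from running both at different accuracies. Take $r=d$ and ignore logarithms. For regret $d^3/\varepsilon$, one can learn coordinates in which every query costs at most $\varepsilon$. In those coordinates, $d^2/\Delta^2$ queries find a vector within $\Delta$ of the optimum. Playing that vector afterwards gives total regret
$$
\frac{d^3}{\varepsilon}+\frac{\varepsilon d^2}{\Delta^2}+T\Delta .
$$
At $\varepsilon=\sqrt d\,\Delta$ and the best $\Delta$, this is $d^{5/4}\sqrt T$. We prove that no algorithm does better.

#### Related work and our contribution:

Kotłowski and Neu [13] proved an upper bound of $O(d^{3/2}\sqrt{T\log T})$ for bandit PCA. They also proved a lower bound of order $d\sqrt T$, up to a logarithmic factor, on i.i.d. instances. Blanchard, Ostrovskii and Saha [5] recently showed that the minimax regret is $d^{3/2}\sqrt T$ up to logarithmic factors, using an adversary that reacts to the learner's actions. That argument does not cover i.i.d. data or sequences fixed in advance. Both papers also treat instances of low rank, whereas our parameter $r$ restricts only the mean.

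In the stochastic setting, Lattimore and Hao [14] obtained the rate $d\sqrt T$ for a positive semi-definite mean of rank one. Huang et al. [10] used noisy power methods for higher ranks. Their $\sqrt T$ bounds depend on the spectrum, and their gap-free bounds grow faster than $\sqrt T$. For the related bilinear bandit problem [12], Jang et al. [11] gave a gap-free bound of order $d^{3/2}\sqrt T$.

We close the gap for i.i.d. data. Define
$$
\Phi(d,r,T)=\min\Big\{T,\;\; d\sqrt T+\min\big\{(rd)^{1/3}T^{2/3},\;r^{1/2}d^{3/4}\sqrt T\big\}\Big\}.
$$
For all $2\le r\le d$ and all $T$, we show that the minimax regret is $\Omega(\Phi)$ and $O(\Phi\log^3(dT))$. To our knowledge, the lower bound is also the first to exceed $d\sqrt T$ for bandit PCA against an oblivious adversary.

The algorithm combines Oja's iteration [16, 1], iterate averaging [17], shift-and-invert preconditioning [9], matching pursuit [15], and a threshold search in the style of Dinkelbach [8].

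The lower bound penalizes the learner for leaving the graph of a hidden linear map. Rajaraman [18] used such a map, with a Fisher information argument, to obtain the exponent $5/4$ in bandit convex optimization. The functions there are not quadratic, so that result does not apply here. We keep the instances bounded with a shared random baseline, as in [4].

#### Outline of the paper:

Section 2 gives the algorithm and its regret bound. Section 3 proves the matching lower bound and derives consequences for unrestricted means and for bilinear bandits. Section 4 lists what remains open.

## 2 The bandit algorithm

This section uses only that $Y_t\in[-1,1]$ has conditional mean $w_t^\top Gw_t$, and it allows $r=1$. The notation $\tilde O$ hides a factor $O(\log^3(dT))$. All other constants are absolute.

### 2.1 The search routine

An *oracle* for a symmetric matrix $A$ takes a point $x$ of the unit ball. It returns a number in $[-2,2]$ whose mean, given the past, is $x^\top Ax$. In particular $\|A\|\le2$. We call $-x^\top Ax$ the *cost* of the query.

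Let $a_1,\dots,a_d$ be the eigenvalues of $A$, and write $\operatorname{tr}A_-=\sum_i\max\{0,-a_i\}$. The routine receives an accuracy $\Delta\in(0,2]$ and an effective dimension $j$ satisfying
$$
1+\sum_{i=1}^d\frac{\Delta}{\max\{\Delta,-a_i\}}\le j\le d+1. \tag{1}
$$
The choice $j=d+1$ is always valid. Set
$$
c=\frac1{2000},\quad q=\Big\lceil\frac8c\ln\big(1000(d+1)\big)\Big\rceil,\quad h=\Big\lceil\frac{16djq}{c\Delta^2}\Big\rceil,\quad n=qh,\quad \eta=\frac1{h\Delta}.
$$
A *run* draws $v_0$ uniformly from $\{\pm1\}^{d+1}$ and repeats the following for $t=0,\dots,n+h-1$.

1. Let $x_t$ be the first $d$ coordinates of $v_t/\|v_t\|$. Draw $z_t$ uniformly from $\{\pm d^{-1/2}\}^d$.
2. Query $(x_t+z_t)/2$ and $(x_t-z_t)/2$. With answers $O_t^+$ and $O_t^-$, put $g_t=d\,(O_t^+-O_t^-)z_t$.
3. Set $v_{t+1}=v_t+\eta\|v_t\|\,(g_t,0)$.

The run then draws $\tau$ uniformly from $\{0,\dots,n-1\}$, normalizes $v_\tau+\dots+v_{\tau+h-1}$, and outputs the first $d$ coordinates. The last coordinate of $v_t$ never changes, which will bound the cost even when the run is unsuccessful.

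**Lemma 1.** *A run makes $O(dj\Delta^{-2}\log^2d)$ queries, and their expected total cost is at most*
$$
O\Big(\Big(\frac{d^2}\Delta+\frac{j\operatorname{tr}A_-}{\Delta^2}\Big)\log^2d\Big).
$$
*If $\lambda_{\max}(A)\ge\Delta$, then with probability at least $1/32$ the output $x$ satisfies $x^\top Ax\ge3\Delta/4$.*

*Proof.* The number of queries is $2(n+h)$. Write $\mathbb E_t$ for expectation given everything before step $t$. Given also $z_t$, the difference $O_t^+-O_t^-$ has mean $z_t^\top Ax_t$. Hence
$$
\mathbb E_tg_t=Ax_t,\qquad \mathbb E_t\,g_tg_t^\top\preceq16d\,I,\qquad\|g_t\|\le4d .
$$

*The cost.* The two queries of step $t$ together cost $-(x_t^\top Ax_t+z_t^\top Az_t)/2$. The terms with $z_t$ contribute at most $n\operatorname{tr}A_-/d$ in expectation. For the other terms, $\ln(1+s)\le s$ gives
$$
\mathbb E_t\ln\frac{\|v_{t+1}\|^2}{\|v_t\|^2}\le2\eta\,x_t^\top Ax_t+16\eta^2d^2 .
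$$
We have $\|v_0\|^2=d+1$ and $\|v_t\|\ge1$ for all $t$. Summing over at most $2n$ steps,
$$
-\mathbb E\sum_tx_t^\top Ax_t\le\frac{\ln(d+1)}{2\eta}+16\eta d^2n=O\Big(\frac{d^2\log^2d}\Delta\Big).
$$

*Rescaling.* Suppose now that $\beta=\lambda_{\max}(A)\ge\Delta$. Put
$$
B=\beta I-(A\oplus0),\qquad\tilde\eta=\frac\eta{1+\eta\beta},\qquad u_t=\frac{v_t}{(1+\eta\beta)^t}.
$$
Since $\eta\le1/4$, we have $\eta/2\le\tilde\eta\le\eta$ and $0\preceq\tilde\eta B\preceq I$. The update becomes
$$
u_{t+1}=(I-\tilde\eta B)u_t+\tilde\eta\|u_t\|\xi_t,\qquad\mathbb E_t\xi_t=0,\quad\mathbb E_t\,\xi_t\xi_t^\top\preceq16d\,I. \tag{2}
$$
Let $\psi(\ell)=\Delta/\max\{\Delta,\ell\}$ and $D=\psi(B)$. By (1), $\operatorname{tr}D\le j$. Define
$$
Q_t=u_t^\top Du_t,\qquad P_t=u_t^\top DBu_t,\qquad\nu=16dj\tilde\eta^2 .
$$
Because $\ell\psi(\ell)=\min\{\ell,\Delta\}$, we have $0<Q_t\le\|u_t\|^2\le Q_t+P_t/\Delta$. Our parameters satisfy $\nu n\le c$ and $\nu/\Delta\le\tilde\eta/2$. So (2) gives
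$$
\mathbb E_tQ_{t+1}\le Q_t-\tilde\eta P_t+\nu\|u_t\|^2\le(1+\nu)Q_t-\frac{\tilde\eta}2P_t. \tag{3}
$$

*The iterate at time $\tau$.* Since $\mathbb EQ_0\le j$, inequality (3) implies $\mathbb EQ_t\le2j$ for $t\le n$. Summing (3) then gives $\frac{\tilde\eta}2\sum_{t<n}\mathbb EP_t\le2j$. Therefore
$$
\sum_{t<n}\mathbb E\|u_t\|^2\le2jn+8jh\le3jn.
$$

Let $e$ be a unit vector with $Be=0$. By (2), $\langle e,u_t\rangle$ is a martingale, and $\mathbb E\langle e,u_n-u_0\rangle^2\le3\nu n\le3c$. The Paley–Zygmund inequality gives $|\langle e,u_0\rangle|\ge1/2$ with probability at least $3/16$. By Chebyshev's inequality, with probability at least $3/16-48c$,
$$
Q_n\ge\langle e,u_n\rangle^2\ge1/16.
$$

By (3), the process
$$
Q_t\exp\Big(\frac{\tilde\eta}2\sum_{s<t}\frac{P_s}{Q_s}-\nu t\Big)
$$
is a non-negative supermartingale. At time $n$ it is at most $32(d+1)$, except with probability $1/32$. Thus with probability at least $3/16-48c-1/32\ge1/8$,
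$$
\frac1n\sum_{s<n}\frac{P_s}{Q_s}\le\frac{2\ln(1000(d+1))}{\tilde\eta n}\le\frac{c\Delta}2 .
$$
On this event at least half of the ratios are at most $c\Delta$. So with probability at least $1/16$,
$$
P_\tau\le c\Delta\|u_\tau\|^2. \tag{4}
$$

*Averaging.* Condition on $\tau$ and on the history before step $\tau$, and assume (4). Shift time so that $\tau=0$, and rescale so that $\|u_0\|=1$. Every eigenvalue $\ell$ of $B$ satisfies
$$
\sum_{p=0}^{h-1}(1-\tilde\eta\ell)^p\le2h\,\psi(\ell). \tag{5}
$$
Unrolling (2) and using (5), we get $\mathbb E\|u_t\|^2\le1+2\nu h\max_{s<t}\mathbb E\|u_s\|^2$ for $1\le t\le h$. By induction, $\mathbb E\|u_t\|^2\le2$.

The sum formed by the run is a positive multiple of $\bar u=\sum_{t<h}\pi_tu_t$, where $\pi_t\propto(1+\eta\beta)^t$ is a probability vector. Its largest entry is $\pi_{h-1}\le\pi_0+\eta\beta\le2\eta\beta$. Put
$$
\phi_s(\ell)=\sum_{t=s}^{h-1}\pi_t(1-\tilde\eta\ell)^{t-s}.
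$$
Then $\bar u=\phi_0(B)u_0+\zeta$, where
$$
\zeta=\tilde\eta\sum_{s=1}^{h-1}\phi_s(B)\,\|u_{s-1}\|\,\xi_{s-1}.
$$
On the spectrum of $B$ we have
$$
0\le\phi_s(\ell)\le1,\quad\ell\phi_s(\ell)\le4\beta,\quad\sum_s\phi_s(\ell)\le2h\psi(\ell),\quad1-\phi_0(\ell)\le\min\{1,\ell/\Delta\}.
$$
The second bound follows by summing a geometric series, the third from (5), and the fourth from Bernoulli's inequality.

The terms of $\zeta$ are martingale differences, so $\mathbb E\|\zeta\|^2\le4\nu h\le4c$ and $\mathbb E\,\zeta^\top B\zeta\le16c\beta$. With probability at least $1/2$, we thus have $\|\zeta\|^2+\zeta^\top B\zeta/\beta\le40c$.

For the other part of $\bar u$, use (4) and $\min\{\ell,4\beta\}\le(4\beta/\Delta)\min\{\ell,\Delta\}$ to get
$$
\|u_0-\phi_0(B)u_0\|^2\le c,\qquad\|B^{1/2}\phi_0(B)u_0\|^2\le4c\beta .
$$
By the triangle inequality, $\|\bar u\|\ge0.83$ and $\|B^{1/2}\bar u\|\le0.19\sqrt\beta$. The output therefore satisfies
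$$
\beta-x^\top Ax=\frac{\bar u^\top B\bar u}{\|\bar u\|^2}\le\frac\beta4. \qquad\square
$$

We now amplify the success probability. Let $\delta$ be inverse polynomial in $dT$. The routine $\mathrm{Search}(A,\Delta,j)$ makes $\lceil32\ln(2/\delta)\rceil$ runs and queries each output $O(\Delta^{-2}\log(1/\delta))$ times. By the Azuma–Hoeffding inequality, all the resulting averages are accurate to $\Delta/8$ with probability at least $1-\delta/2$. The routine returns an output whose average is at least $5\Delta/8$, if there is one.

Call the search *correct* if both of the following hold:

- any returned $x$ has $x^\top Ax\ge\Delta/2$;
- some $x$ is returned if $\lambda_{\max}(A)\ge\Delta$.

By Lemma 1, a search is correct with probability at least $1-\delta$. No query costs more than $\operatorname{tr}A_-$, so a search uses
$$
\tilde O\Big(\frac{d^2}{\Delta^2}\Big)\text{ queries, of expected total cost at most }\;\tilde O\Big(\frac{d^2}\Delta+\frac{j\operatorname{tr}A_-}{\Delta^2}\Big). \tag{6}
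$$

In Lemmas 2 and 3, the guarantees assume that all searches are correct, and the regret of a search is counted only when all earlier searches were correct. Theorem 1 accounts for failures.

### 2.2 Learning a preconditioner

Let $M$ and $\tilde K$ be known symmetric matrices of norm at most one. The learner can simulate an oracle for $\pm(MGM-\tilde K)$ as follows. Given $x$, with probability $\|Mx\|^2$ it plays $Mx/\|Mx\|$ and lets $Y$ be the gain. Otherwise it uses no trial and sets $Y=0$. It answers $\pm(Y-x^\top\tilde Kx)$. The expected regret of this query is
$$
x^\top MLMx. \tag{7}
$$

We want an $M$ that makes (7) small for every $x$. Call a symmetric matrix $\hat G$ an *$\varepsilon$-model* if it has rank at most $r$ and
$$
-\tfrac14(L+\varepsilon I)\preceq G-\hat G\preceq\tfrac14(L+\varepsilon I).
$$
The zero matrix is a $4$-model. Given an $\varepsilon$-model, define
$$
\hat\lambda=\lambda_{\max}(\hat G),\qquad N=(\hat\lambda+\varepsilon)I-\hat G,\qquad M=\sqrt\varepsilon\,N^{-1/2}.
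$$
Evaluating $\hat G$ at a top eigenvector of $G$ gives $\hat\lambda\ge\lambda-\varepsilon/4$. In the other direction, $\hat G\preceq(\lambda+\varepsilon/4)I-\frac34L$. Hence $|\hat\lambda-\lambda|\le\varepsilon/4$.

We have $N\succeq\varepsilon I$ and $N=L+\varepsilon I+(\hat\lambda-\lambda)I+(G-\hat G)$. It follows that
$$
\tfrac12(L+\varepsilon I)\preceq N\preceq\tfrac32(L+\varepsilon I),\qquad\|M\|\le1,\qquad M(L+\varepsilon I)M\preceq2\varepsilon I. \tag{8}
$$
In particular, every query has expected regret at most $2\varepsilon$.

**Lemma 2.** *For $\varepsilon\le4$, an $\varepsilon$-model can be turned into an $(\varepsilon/2)$-model with $O(r)$ searches and expected regret $\tilde O(rd^2/\varepsilon)$.*

*Proof.* Let $K=MGM$ and $\Delta=\varepsilon/24$. To *clip* a symmetric matrix is to truncate its eigenvalues to $[-1,1]$. This is the Frobenius projection onto a convex set containing $K$, so it does not increase the Frobenius distance to $K$.

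Initialize $\tilde K$ to the clipped matrix $M\hat GM$. The matrix $M(G-\hat G)M$ has rank at most $2r$, and by (8) its norm is at most $\varepsilon/2$. So initially $\|K-\tilde K\|_F^2\le r\varepsilon^2/2$.

Call $\mathrm{Search}(s(K-\tilde K),\Delta,d+1)$ for $s=\pm1$. If a call with sign $s$ returns $x$, add $s\frac\Delta2xx^\top$ to $\tilde K$, clip, and repeat. Each update lowers $\|K-\tilde K\|_F^2$ by at least $\Delta^2/2-\Delta^2/4$. Hence there are at most $1152r$ updates. Each search makes $\tilde O(d^2/\varepsilon^2)$ queries of regret at most $2\varepsilon$, which gives the regret bound.

When neither call returns a vector, $\|K-\tilde K\|\le\varepsilon/24$. Form $K'$ from $\tilde K$ by keeping its $r$ eigenvalues of largest magnitude. As $K$ has rank at most $r$, we have $\|\tilde K-K'\|\le\varepsilon/24$, and so $\|K-K'\|\le\varepsilon/12$. The matrix $\hat G'=M^{-1}K'M^{-1}$ has rank at most $r$, and
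$$
\pm(G-\hat G')\preceq\tfrac1{12}N\preceq\tfrac18(L+\varepsilon I)\preceq\tfrac14\big(L+\tfrac\varepsilon2I\big). \qquad\square
$$

### 2.3 The regret bound

We next fix the model and find a single vector to much higher accuracy.

**Lemma 3.** *Given an $\varepsilon$-model with $\varepsilon\le4$, and $\Delta_*\in(0,1)$, the learner can find a unit vector $w$ with $w^\top Lw\le3\Delta_*$. This takes $O(\log(2/\Delta_*))$ searches and expected regret*
$$
\tilde O\Big(\frac{d^2}{\Delta_*}+\frac{rd\varepsilon}{\Delta_*^2}\Big).
$$

*Proof.* We maintain a unit vector $w$, a threshold $\mu$ and an accuracy $\Delta$ such that
$$
-1\le\mu\le w^\top Gw\le\lambda\le\mu+3\Delta. \tag{9}
$$
Initially $w$ is a top eigenvector of $\hat G$, $\mu=\max\{-1,\hat\lambda-5\varepsilon/4\}$ and $\Delta=\varepsilon/2$. Here $w^\top Nw=\varepsilon$, so (8) gives $w^\top Lw\le\varepsilon$. Together with $|\hat\lambda-\lambda|\le\varepsilon/4$, this proves (9).

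While $\Delta>\Delta_*$, call $\mathrm{Search}(A,\Delta,j)$ with $A=MGM-\mu M^2$ and the value of $j$ given below.

- If it returns $x$, set $w=Mx/\|Mx\|$ and increase $\mu$ by $\Delta/2$. Since $x^\top Ax\ge\Delta/2$ and $\|Mx\|\le1$, this preserves (9).
- Otherwise halve $\Delta$. To check (9), let $u$ be a top unit eigenvector of $G$. By (8), $\|M^{-1}u\|^2\le3/2$. So before the halving, $\frac23(\lambda-\mu)\le\lambda_{\max}(A)<\Delta$.

By (9), there are at most seven searches for each value of $\Delta$. At termination, $w^\top Lw\le3\Delta_*$.

To choose $j$, write $s_+=\max\{s,0\}$ and let
$$
\gamma=\frac{\varepsilon\mu_+}{\hat\lambda_++\varepsilon}\le\varepsilon,\qquad j=\min\Big\{d+1,\;2r+1+\frac{d\Delta}{\max\{\Delta,\gamma\}}\Big\}.
$$
Both numbers are known to the learner. The subspace $\ker G\cap\ker\hat G$ has codimension at most $2r$. If it is nonzero, then $\hat\lambda\ge0$, and $A$ acts on it as the scalar $-\varepsilon\mu/(\hat\lambda+\varepsilon)$. Thus (1) holds.

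Moreover, $A\succeq-MLM\succeq-2\varepsilon I$, so $\operatorname{tr}A_-\le d\gamma+4r\varepsilon$. Consequently
$$
j\operatorname{tr}A_-\le(2r+1)d\varepsilon+d^2\Delta+4(d+1)r\varepsilon .
$$
By (7) and (9), the expected regret of a query is
$$
-x^\top Ax+(\lambda-\mu)\|Mx\|^2\le-x^\top Ax+3\Delta.
$$
Now (6) bounds the expected regret of one search by $\tilde O(d^2/\Delta+rd\varepsilon/\Delta^2)$. Summing over the geometrically decreasing values of $\Delta$ proves the lemma. $\square$

**Theorem 1.** *For all $1\le r\le d$ and all $T$, there is an algorithm with regret $O(\Phi(d,r,T)\log^3(dT))$ and running time polynomial in $d$ and $T$.*

*Proof.* If $\Phi=T$, any algorithm will do, since the regret is at most $2T$. Otherwise let $\Delta_*=\Phi/T$. Let $\varepsilon_*$ be the largest number in $\{4,2,1,\frac12,\dots\}$ that is at most $\sqrt d\,\Delta_*$.

The algorithm starts from the zero matrix and applies Lemma 2 until it has an $\varepsilon_*$-model. It then applies Lemma 3 and plays the resulting vector in all remaining trials. If the $T$ trials run out earlier, it stops. This only lowers the regret, because $L\succeq0$.

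With correct searches, the algorithm makes at most $n_*=O(r\log T)$ of them. We cap their number at $n_*$ and set $\delta=1/(n_*T)$. The event that some search is incorrect then adds at most $2$ to the expected regret.

If $\varepsilon_*=4$, Lemma 2 is never used. Otherwise $\varepsilon_*>\sqrt d\,\Delta_*/2$, and its applications have total regret $\tilde O(rd^2/\varepsilon_*)=\tilde O(rd\varepsilon_*/\Delta_*^2)$. Since $\varepsilon_*\le\min\{4,\sqrt d\,\Delta_*\}$, in both cases
$$
R_T\le\tilde O\Big(\frac{d^2}{\Delta_*}+\min\Big\{\frac{rd}{\Delta_*^2},\frac{rd^{3/2}}{\Delta_*}\Big\}\Big)+3T\Delta_*+2=\tilde O(\Phi).
$$
The computation consists of polynomially many matrix operations and eigendecompositions. $\square$

## 3 Lower bounds and optimality

We draw the instance distribution from a prior and bound the average regret. After fixing the learner's random seed, we may assume that it is deterministic. Then $w_t$ is a function of $Y_1,\dots,Y_{t-1}$. We write $\mathcal H=(Y_1,\dots,Y_T)$ for the history and $\mathrm I(\cdot\,;\cdot)$ for mutual information.

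We use three known facts.

**(F1) Donsker–Varadhan inequality.** If $X'$ is a copy of $X$ that is independent of $\mathcal H$, and $F$ is bounded, then
$$
\mathbb EF(X,\mathcal H)\le\mathrm I(X;\mathcal H)+\ln\mathbb Ee^{F(X',\mathcal H)}.
$$

**(F2) Logarithmic Sobolev inequality [6].** Let $\pi$ be $\mathcal N(0,\sigma^2I)$ conditioned on a convex body. If $\pi'$ has a smooth positive density with respect to $\pi$, then
$$
\mathrm{KL}(\pi'\|\pi)\le\frac{\sigma^2}2\,\mathbb E_{\pi'}\Big\|\nabla\ln\frac{d\pi'}{d\pi}\Big\|^2 .
$$
For its use in bounding mutual information by Fisher information, see [2].

**(F3) Online ridge regression [20, 3].** For every $\rho>0$ there is a forecaster that predicts $\hat s_t$ from $\varphi_1,s_1,\dots,\varphi_{t-1},s_{t-1},\varphi_t$ with the following guarantee. Whenever all $|s_t|\le4$, every $\theta$ satisfies
$$
\sum_t(\hat s_t-s_t)^2-\sum_t(\langle\theta,\varphi_t\rangle-s_t)^2\le\rho\|\theta\|^2+16\ln\det\Big(I+\frac1\rho\sum_t\varphi_t\varphi_t^\top\Big).
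$$

### 3.1 The hard instances

Let $k=\min\{r-2,\lfloor(d-1)/2\rfloor\}$ and $m=d-1-k$. Then $m\ge\max\{k,d/4\}$, and $k\ge r/4$ if $r\ge3$. Write an action as $w=(a,x,y)\in\mathbb R\times\mathbb R^m\times\mathbb R^k$.

Fix $0<\Delta\le1/4$ and $0<\varepsilon\le1/64$, and put $\sigma^2=\varepsilon/m$. We draw two independent parameters:

- a vector $\theta$, uniform on $\{\pm m^{-1/2}\}^m$;
- a $k\times m$ matrix $\Theta$ with i.i.d. $\mathcal N(0,\sigma^2)$ entries, conditioned on $\|\Theta\|\le1$.

A standard Gaussian $k\times m$ matrix has norm above $\sqrt k+\sqrt m+s$ with probability at most $e^{-s^2/2}$ [7]. So the conditioning event has probability at least $1-e^{-18}$.

Define a symmetric matrix $H$ by
$$
w^\top Hw=f(w)=2\Delta\,a\langle\theta,x\rangle-\tfrac18\|y-\Theta x\|^2 .
$$
If $k=0$, the last term is absent. To learn $\theta$, the learner must try many directions $x$. It pays in each of them until it has also learned $\Theta x$.

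The matrix $H$ has rank at most $k+2\le r$ and norm at most $1/2$. Take $a=1/\sqrt2$ and $(x,y)=s(\theta,\Theta\theta)$, with $s\ge1/2$ chosen to give a unit vector. This shows that
$$
\lambda_{\max}(H)\ge\Delta/\sqrt2. \tag{10}
$$

With $Z_t$ i.i.d. uniform on $[0,1]$, the instances are
$$
G_t=(2Z_t-1)I+2Z_t(1-Z_t)H .
$$
They have norm at most one and mean $G=H/3$. The law of $Y_t$ depends on the action only through $\mu=f(w_t)$. Let $p_\mu$ be its density on $[-1,1]$.

**Lemma 4.** *For $\mu,\mu'\in[-\frac12,\frac12]$, we have $|\partial_\mu\ln p_\mu|\le2$ and $\mathrm{KL}(p_\mu\|p_{\mu'})\le2(\mu-\mu')^2$.*

*Proof.* The map $z\mapsto s=2z-1+2z(1-z)\mu$ is an increasing bijection from $[0,1]$ to $[-1,1]$. Its derivative is $2(1+\mu-2\mu z)=2\sqrt{1-2\mu s+\mu^2}$. Hence $p_\mu(s)=\frac12(1-2\mu s+\mu^2)^{-1/2}$. Since $(s-\mu)^2\le1-2\mu s+\mu^2$,
$$
|\partial_\mu\ln p_\mu(s)|=\frac{|s-\mu|}{1-2\mu s+\mu^2}\le\frac1{1-|\mu|}\le2 .
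$$
So $X=\ln(p_{\mu'}/p_\mu)$ satisfies $|X|\le2|\mu-\mu'|$. Under $p_\mu$, Hoeffding's lemma gives $0=\ln\mathbb Ee^X\le\mathbb EX+2(\mu-\mu')^2$, which is the second claim. $\square$

### 3.2 Lower bound on the regret

We measure the learner's penalty and the breadth of its exploration by
$$
V=\mathbb E\sum_t\|y_t-\Theta x_t\|^2,\qquad\Lambda=\mathbb E\ln\det(I+\alpha S),
$$
where $S=\sum_tx_tx_t^\top$ and $\alpha=256\Delta^2/m$. We first show that broad exploration forces a large penalty.

**Lemma 5.** *If $k\ge1$, then*
$$
k\Lambda\le\Big(\frac{\sigma^2}4+\frac\alpha{\sigma^2}\Big)V+10^{-7}.
$$

*Proof.* The likelihood of the history is $\prod_tp_{f(w_t)}(Y_t)$. The gradient of its logarithm with respect to $\Theta$ is
$$
\sum_t\partial_\mu\ln p_\mu(Y_t)\big|_{\mu=f(w_t)}\cdot\tfrac14(y_t-\Theta x_t)x_t^\top .
$$
Given $(\theta,\Theta)$, the summands are martingale differences. By Lemma 4, the expected squared Frobenius norm of the sum is at most $V/4$. Apply (F2) to the posterior of $\Theta$ given $(\theta,\mathcal H)$, and take expectations. As $\theta$ and $\Theta$ are independent,
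$$
\mathrm I(\Theta;\mathcal H)\le\mathrm I(\Theta;\mathcal H\mid\theta)\le\sigma^2V/8. \tag{11}
$$

Next fix any vectors $x_t$ and numbers $b_t$, and let $g\sim\mathcal N(0,\sigma^2I_m)$. The function $\|g\|^2+\alpha\sum_t(b_t-\langle g,x_t\rangle)^2$ is non-negative, and its quadratic part has matrix $I+\alpha S$. Completing the square gives
$$
\mathbb E\exp\Big(-\frac\alpha{2\sigma^2}\sum_t(b_t-\langle g,x_t\rangle)^2\Big)\le\det(I+\alpha S)^{-1/2}.
$$
Define
$$
F(\Theta,\mathcal H)=\frac k2\ln\det(I+\alpha S)-\frac\alpha{2\sigma^2}\sum_t\|y_t-\Theta x_t\|^2 .
$$
Apply the Gaussian bound to each of the $k$ rows of an unconditioned Gaussian matrix, and divide by the probability of the conditioning event. For an independent copy $\Theta'$, this gives $\mathbb Ee^{F(\Theta',\mathcal H)}\le(1-e^{-18})^{-1}$. By (F1) and (11),
$$
\frac k2\Lambda-\frac\alpha{2\sigma^2}V\le\frac{\sigma^2}8V-\ln(1-e^{-18}).
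$$
Multiplying by two proves the claim. $\square$

Conversely, without broad exploration the learner gains little.

**Lemma 6.** *We have*
$$
\mathbb E\sum_tf(w_t)\le T\Delta\Big(\frac14+8\sqrt{\Lambda/m}\Big)-\frac V8 .
$$

*Proof.* We first bound $J=\mathrm I(\theta;\mathcal H\mid\Theta)$. An observer who knows $\Theta$ can form
$$
\varphi_t=2\Delta a_tx_t,\qquad s_t=3Y_t+\tfrac18\|y_t-\Theta x_t\|^2 .
$$
Here $|s_t|\le4$. Given the parameters and the past, $s_t$ has mean $\langle\theta,\varphi_t\rangle$. Also $\sum_t\varphi_t\varphi_t^\top\preceq4\Delta^2S$. Taking expectations in (F3) with $\rho=m/64$ gives
$$
\mathbb E\sum_t(\hat s_t-\langle\theta,\varphi_t\rangle)^2\le\frac m{64}+16\Lambda .
$$

Let $\hat\mu_t$ be $\hat s_t-\frac18\|y_t-\Theta x_t\|^2$, truncated to $[-\frac12,\frac12]$. Drawing each $Y_t$ from $p_{\hat\mu_t}$ defines a law on histories that depends on $\Theta$ but not on $\theta$. The information $J$ is at most the expected divergence of the true law from any such law. By the chain rule and Lemma 4,
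$$
J\le2\,\mathbb E\sum_t(f(w_t)-\hat\mu_t)^2\le\frac m{32}+32\Lambda .
$$

For a fixed $u$ with $\|u\|\le1$, we have $\mathbb Ee^{s\langle\theta,u\rangle}\le e^{s^2/(2m)}$. Moreover $\|2a_tx_t\|\le1$ and $\mathrm I(\theta;\mathcal H)\le J$. Applying (F1) and optimizing over $s>0$,
$$
\mathbb E\langle\theta,2a_tx_t\rangle\le\sqrt{2J/m}\le\frac14+8\sqrt{\Lambda/m}.
$$
Substitute this into the definition of $f$ and sum over $t$. $\square$

**Theorem 2.** *Let $2\le r\le d$ and $T\ge1$. For every algorithm there is an instance distribution, with mean of rank at most $r$, on which its regret is $\Omega(\Phi(d,r,T))$.*

*Proof.* Let $R$ be the regret averaged over the prior. Since $G=H/3$, inequality (10) and Lemma 6 give
$$
3R\ge T\Delta\Big(0.45-8\sqrt{\Lambda/m}\Big)+\frac V8. \tag{12}
$$
We use two choices of parameters.

First, $\Lambda\le\alpha\,\mathbb E\operatorname{tr}S\le\alpha T$. With $\Delta=2^{-9}\min\{1,m/\sqrt T\}$, this gives $8\sqrt{\Lambda/m}\le1/4$. Hence
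$$
R\ge T\Delta/15=\Omega(\min\{T,d\sqrt T\}).
$$
This settles the case $r=2$.

Now let $r\ge3$, so that $k\ge1$. By Lemma 5, $8\sqrt{\Lambda/m}\le\sqrt{bV}+0.05$, where
$$
b=\frac{16\varepsilon}{m^2k}+\frac{2^{14}\Delta^2}{\varepsilon mk}.
$$
For every $V\ge0$ we have $T\Delta\sqrt{bV}-V/8\le2b(T\Delta)^2$. Thus (12) yields
$$
3R\ge T\Delta\,(0.4-2bT\Delta).
$$
Choose
$$
\Delta=2^{-9}\min\Big\{1,\Big(\frac{mk}T\Big)^{1/3},\Big(\frac{m^{3/2}k}T\Big)^{1/2}\Big\},\qquad\varepsilon=\min\Big\{\frac1{64},\,32\sqrt m\,\Delta\Big\}.
$$
Then
$$
bT\Delta\le\frac{2^{10}T\Delta^2}{m^{3/2}k}+\frac{2^{20}T\Delta^3}{mk}\le2^{-8}+2^{-7}<\frac1{10}.
$$
So again $R\ge T\Delta/15$. Because $m\ge d/4$ and $k\ge r/4$,
$$
R=\Omega\big(\min\{T,\;(rd)^{1/3}T^{2/3},\;r^{1/2}d^{3/4}\sqrt T\}\big).
$$
The larger of the two lower bounds is $\Omega(\Phi)$. $\square$

### 3.3 Minimax rates

Theorems 1 and 2 match within a factor $O(\log^3(dT))$. For $r=d$, the expression $\Phi$ simplifies.

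**Corollary 1.** *Without a rank restriction, the minimax regret of stochastic bandit PCA is, within a factor $O(\log^3(dT))$,*
$$
\begin{cases}T&\text{if }T\le d^2,\\ (dT)^{2/3}&\text{if }d^2\le T\le d^{7/2},\\ d^{5/4}\sqrt T&\text{if }T\ge d^{7/2}.\end{cases}
$$

Replacing $G_t$ by $(I+G_t)/2$ shows that the same rates hold for instances with spectrum in $[0,1]$. Our instances are drawn independently of the learner's actions, so the lower bound also applies to oblivious adversaries.

**Bilinear bandits.** In this problem [12, 11], an unknown matrix $W\in\mathbb R^{d\times d}$ has rank at most $r$. We let the learner play any pair $(x,y)$ of unit vectors. It receives a random gain in $[-1,1]$ with mean $x^\top Wy$, and it competes with $\|W\|$.

**Corollary 2.** *Bilinear bandits on unit spheres admit regret $O(\Phi(d,r,T)\log^3(dT))$. In particular, regret $O(d\sqrt T\log^3(dT))$ is achievable whenever $r\le\sqrt d$. For $r=d$, every algorithm has worst-case regret $\Omega(\Phi(d,d,T))$.*

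*Proof.* For the upper bound, apply Theorem 1 to
$$
G=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.
$$
This matrix has rank at most $2r$ and top eigenvalue $\lambda=\|W\|$. To simulate the action $w=(x,y)$, play the normalized pair and multiply its gain by $s=2\|x\|\|y\|\in[0,1]$. If $s=0$, play any pair. If the pair has mean $p$, then $w^\top Gw=sp$. Considering $p\ge0$ and $p<0$ separately shows that $\lambda-p\le2(\lambda-sp)$. So the regret at most doubles.

For the lower bound, take a bandit PCA instance with $G\succeq0$, and set $W=G$. Given a pair $(x,y)$, let $v_\pm=(x\pm y)/2$, so that $\|v_+\|^2+\|v_-\|^2=1$. With probability $\|v_\pm\|^2$, play $v_\pm/\|v_\pm\|$ and report the gain with sign $\pm$. The report has mean
$$
v_+^\top Gv_+-v_-^\top Gv_-=x^\top Gy.
$$
The PCA learner earns $v_+^\top Gv_++v_-^\top Gv_-\ge x^\top Gy$ in expectation. Its regret is therefore at most that of the bilinear learner, and Theorem 2 applies to the shifted instances $(I+G_t)/2$. $\square$

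## 4 Conclusion

We determined the minimax regret of stochastic bandit PCA up to logarithmic factors. For long horizons, i.i.d. data is easier than the adaptive adversary of [5] by a factor of about $d^{1/4}$. The learner has to estimate the whole matrix in order to explore cheaply. However, this estimate can be $\sqrt d$ times less accurate than the vector it finally plays.

Our bounds differ by a factor $\log^3(dT)$, which we have not optimized. For $r<d$ the hard instances have indefinite means, so a positive semi-definite mean of rank $\sqrt d\ll r\ll d$ might allow smaller regret. We have also not treated a rank constraint on the individual instances.

The main remaining question concerns arbitrary sequences fixed in advance. For long horizons, their minimax regret now lies between $d^{5/4}\sqrt T$ and $d^{3/2}\sqrt T$, up to logarithmic factors. Our algorithm freezes its preconditioner before the final search, which is safe only because the mean does not change. Whether the search can be carried out under a changing preconditioner is open.
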